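# How Much Must a Population Oscillate to Compare? States, Time and Swing in Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *comparison* problem, $n$ randomly interacting agents must learn, from an arbitrary initial configuration, which of two catalytic baseline states has the higher count. Fast protocols for tasks of this kind use long chains of states, or let their state counts oscillate. We determine the exchange rate between these two resources. The *swing* of a protocol is the largest factor by which a state count varies after convergence.

We consider randomized protocols whose transition probabilities may depend on all parameters. The baseline counts lie in $[k,9k]$ and differ by a factor of at least 3, and two thirds of the agents must answer correctly. For $k\le n/\log n$, parallel time $\log^{40}n\le T\le n$, and swing $L$ at least a large constant, the optimal number of states is
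$$\Theta\left(1+\frac{\log^+(\sqrt n/k)}{\log(LT)}\right).$$
In polylogarithmic time and with constant swing, the optimum therefore falls from $\Theta(\log n/\log\log n)$ states for $k\le n^{1/2-\epsilon}$ to $\Theta(1)$ for $k\ge\sqrt n$. We also show that logarithmic time with constant swing takes $\Theta(\log n)$ states when $\log^{10}n\le k\le n^{1/2-\epsilon}$. The lower bound extends to source detection. There, for polylogarithmic time and swing, it improves the $\mathrm{poly}(\log\log n)$ bound of Dudek and Kosowski to $\Omega(\log n/\log\log n)$.

## 1 Introduction

A population protocol consists of $n$ anonymous finite-state agents that meet in random pairs. A basic task in this model, motivated by molecular sensing, is to make the whole population respond to a few distinguished agents.

Alistarh, Töpfer and Uznański [ATU21] formalized one such task as *comparison*. The population contains fixed numbers of agents in two baseline states $X_0$ and $Y_0$, and must find the more numerous one from any starting configuration. Their protocol `PopComp` passes the signal along a chain of $O(\log n)$ levels, roughly doubling it at each level, and converges in time $O(\log n)$. They also sketch variants that run in time $T$ with $O(\log n/\log(T/\log n))$ levels.

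Dudek and Kosowski [DK18] took a different route to the related problem of *detection*. They used constantly many states, whose counts oscillate by polynomial factors. They also proved that protocols with nearly stationary counts need more states, but for polylogarithmic time their argument reaches only $\mathrm{poly}(\log\log n)$ states. The exponential gap between this bound and the level chains is noted in [ATU21].

**The Swing of a Protocol.** We treat the amplitude of oscillation as a resource, alongside time and space. A protocol has *swing* $L$ if, after convergence, no state count varies by more than a factor $L$. We ask:

> How many levels can a given swing replace, and how does the answer depend on the number of baseline agents?

**Problem Motivation.** In a chemical implementation, the swing is the range of concentrations over which each species must behave as designed. It also turns the distinction between stationary and oscillating protocols into a quantity that can be optimized.

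**Contribution.** Suppose the baseline counts are of order $k$. In the model and parameter range stated in the abstract, the answer is
$$\Theta\big(1+\log^+(\sqrt n/k)/\log(LT)\big)$$
states. The formula has three consequences.

1. Time and swing are interchangeable. Each state buys an amplification of $(LT)^{\Theta(1)}$.
2. The signal has to be amplified only to $\sqrt n$. From there on, constantly many states and constant swing suffice.
3. For $k\le n^{1/2-\epsilon}$ and constant swing, level chains are optimal. In this sense, the gap in [ATU21] closes at its upper end.

**Analysis.** For the lower bound, we remove some baseline agents and mark the agents that they would have influenced. If counts are steady, the marked *fraction* of a state is controlled by what arrives from less populous states. This gives a triangular system of inequalities, which loses a factor $O(L^2T)$ per state. A relative entropy estimate then hides the remaining influence in the noise of the scheduler.

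For the upper bound, we *pump* a level chain. A clock makes odd and even levels grow and shrink in opposite phase, so each level feeds the next just when the next is about to grow.

**Extensions.** For constant swing and $\log^{10}n\le k\le n^{1/2-\epsilon}$, we obtain tight bounds down to time $O(\log n)$. We also transfer the lower bound to detection.

**Related Work.** The closest lower bound is that of [DK18]. It introduced the plan of removing the sources, separating small counts from large ones, and absorbing the difference in random noise. Our multiplicative notion of steadiness also comes from that paper. The marking estimate, which gives the correct dependence on the number of states, is new.

Level chains originate in [ADKSU17], and slowing their decay to save states is due to [ATU21]. We use the undecided-state dynamics of [AAE08, PVV09]. Amir, Aspnes and Lazarsfeld [AAL20] drove that dynamics with linearly many catalysts and a gap of $\Omega(\sqrt{n\log n})$, without self-stabilization.

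Restarting a majority computation with a clock appears in [BBHK22], with $O(\log n)$ states. Gąsieniec, Grodzicki and Stachowiak [GGS26] reduced this to $O(\log\log n)$ states, and proved a matching lower bound when *every* agent must answer correctly. Constant-state comparison from a prescribed initial configuration is given in [KU18]. These papers do not constrain the swing.

## 2 System Model and Problem Statement

**Population Protocols.** We use the continuous-time form of the uniform scheduler. Each ordered pair (initiator, responder) of distinct agents interacts at rate $1/n$, so time is parallel time. A protocol has $S$ states and an output map. For each ordered pair of states, it gives a probability distribution on pairs of new states. These probabilities are arbitrary, and may depend on $n$ and on the parameters $k,T,L$.

We write $N_i(t)$ for the count of state $i$, and $N_i^+=\max(1,N_i)$. Logarithms are natural, and $\log^+=\max(0,\log)$. *With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$.

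**Swing.** An execution has *swing at most $L$* on an interval if $N_i^+(t)\le L\,N_i^+(t')$ for all states $i$ and all times $t,t'$ in the interval.

**The Comparison Problem.** The counts $x$ and $y$ of the baseline states $X_0$ and $Y_0$ never change. The other agents are *workers*. An input is *admissible* if $k\le x,y\le 9k$ and one count is at least three times the other.

**Definition.** A protocol solves *$(k,T,L)$-comparison* if, from every configuration with an admissible input, the following holds with probability at least $9/10$. Throughout $[T,2T]$, at least $2n/3$ agents output the more numerous baseline state, and the swing on $[T,2T]$ is at most $L$. Let $S^*(n,k,T,L)$ be the least number of states of such a protocol.

## 3 The Pumped Comparison Algorithm

### 3.1 The Algorithm

**Parameters.** Let $P=\log^{30}n$ and $R=\min\{\max(L,T),n^{0.01}\}$. The algorithm has two modes.

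| Mode | pump amplitude $\ell$ | precision $\delta$ | decay rate $d$ |
|---|---|---|---|
| passive, if $T\ge L$ | $0$ | $10^{-3}$ | $(\log^3 n)/R$ |
| pumped, if $L>T$ | $\frac14\log R$ | $\log^{-6}n$ | $\log^{-33}n$ |

Put $g=\ell/P$ and $\sigma_i=(-1)^i$. Let $A_j=\sinh(j\ell/2)/(j\ell/2)$, with $A_j=1$ if $\ell=0$, and let
$$\gamma_i=(A_1/d)(A_2/d)^{i-1}.$$
The number of levels is $s=0$ if $k\ge\sqrt n\log^2n$. Otherwise it is the least $s\ge1$ with $k\gamma_se^{-\ell/2}\ge\sqrt n\log^2n$.

**Algorithm Description.** A worker has five components. A pair rule of rate $\alpha$ is applied by each eligible ordered pair at rate $\alpha/n$. A single-agent rule of rate $\alpha$ is applied by each eligible worker at rate $\alpha$. To *resample* a component is to give it a uniformly random value.

1. **Clock**, in $\{0,\pm1,\pm\mathrm i\}\subset\mathbb C$.
   - For $a\ne0$: $(a,0)\to(a,a)$ and $(a,-a)\to(0,0)$, each at rate 1.
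   - Rotation $a\to\mathrm ia$ and resampling, each at rate $\omega=1/100$.
   - All four rates are then multiplied by $100\pi/P$.
2. **Switch**, in $\{0,\pm1\}$.
   - For $a\neq0$: $(a,-a)\to(0,0)$ at rate 1.
   - A responder with switch 0 copies the initiator's clock into its switch, if that clock is $\pm1$, at rate 1.
   - Resampling at rate $\delta^3$.
3. **Level**, in $\{N,X_1,Y_1,\dots,X_s,Y_s\}$. For $1\le i\le s$, and likewise for $Y$:
   - $X_{i-1}+N\to X_{i-1}+X_i$ at rate 1, and $X_i\to N$ at rate $d$.
   - $X_i+N\to X_i+X_i$ at rate $g$, if the responder has switch $\sigma_i$.
   - An initiator $X_i$ becomes $N$ at rate $g$, if the responder has switch $-\sigma_i$.
4. **Vote**, in $\{0,\pm1\}$.
   - For $a\ne0$: $(a,0)\to(a,a)$ and $(a,-a)\to(0,0)$, each at rate 1.
   - An initiator with switch $-1$ negates the responder's vote, at rate 1.
   - An initiator in $X_s$ sets the responder's vote to $+1$, and one in $Y_s$ sets it to $-1$, at rate 1.
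   - Resampling at rate $10^{-3}$.
5. **Output**, in $\{\pm1\}$, where $+1$ means $X$.
   - The responder adopts the initiator's vote, or a random sign if that vote is 0, at rate $\rho=1/(1000P)$.
   - Resampling at rate $\rho/100$.

There are $2+90(2s+1)$ states. The rules that apply to a given pair have total rate $O(1)$. After a constant slowdown they therefore form a protocol, in which single-agent rules ignore the partner. We analyze the rates as listed.

The clock turns the switch into a square wave of period $2P$. This wave pumps the levels, and it alternately erases and amplifies the vote. The output averages the vote over many periods.

**Guarantees.** The algorithm gives the following upper bound.

**Theorem 1.** *There is a constant $C$ such that, for large $n$, $1\le k\le n/\log n$, $\log^{40}n\le T\le n$ and $L\ge C$, the algorithm solves $(k,T,L)$-comparison w.h.p., using $O\big(1+\log^+(\sqrt n/k)/\log(LT)\big)$ states.*

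The lower bound is expressed through the *gain*
$$G=G(S,T,L)=e^S\,(1+4L^2T/S)^S .$$

**Theorem 2.** *There is a constant $c>0$ such that, for all $1\le k\le n/12$ and $T,L\ge1$, every $S$-state protocol that solves $(k,T,L)$-comparison satisfies $G\ge c\,(\sqrt n/k)^{1/3}$.*

### 3.2 Consequences and Discussion

Since $\log G=O(S\log(2LT))$ and $S\ge2$, the two theorems match.

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$S^*(n,k,T,L)=\Theta\left(1+\frac{\log^+(\sqrt n/k)}{\log(LT)}\right).$$

**Space versus swing.** Fix $\epsilon>0$, and let $k\le n^{1/2-\epsilon}$ and $T=\log^{40}n$. Then the least swing achievable with at most $S$ states is $n^{\Theta(1/S)}$. This holds for all $S$ between a large constant and a small constant multiple of $\log n/\log\log n$.

**Short times.** Put $\Lambda=\log(\sqrt n/k)$ and $w=\Lambda/S$. If $\Lambda$ exceeds a suitable constant, Theorem 2 gives
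$$w/4\le 1+\log(1+4L^2T/\Lambda)+\log(1+w).$$
Hence
$$S=\Omega\big(\Lambda/\log(2+L^2T/\Lambda)\big).\tag{1}$$
Section 6.1 matches this bound for constant swing.

## 4 Analysis of the Algorithm

Assume $x\ge3y$, and let $q=1-(x+y)/n=1-o(1)$. Averages and fractions of component values are taken over the workers. Each estimate in this section holds w.h.p., from the stated time until time $n^{0.1}$.

### 4.1 The Concentration Lemma

Let $Z$ be an adapted process that jumps only when a rule is applied, and is absolutely continuous otherwise. Its *drift* $\mathcal DZ$ is its time derivative plus the sum of rate $\times$ jump over all possible transitions. Let $\mathcal VZ$ be the sum of rate $\times$ jump$^2$. The following standard estimate is proved in the Appendix.

**Lemma 1.** *If the jumps of a real process $Z$ have size at most $1/\lambda$, then w.h.p., for all $0\le t\le t'\le n$,*
$$\Big|Z(t')-Z(t)-\int_t^{t'}\mathcal DZ\Big|\le\lambda\int_t^{t'}\mathcal VZ+\frac{\log^2n}{\lambda}.$$

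For a smooth function of population averages, the jumps and $\mathcal VZ$ are $O(1/n)$. With $\lambda=\sqrt n\log n$, the error is then $O(\varepsilon(1+t'-t))$, where $\varepsilon=(\log n)/\sqrt n$.

We use this in the form of a *barrier principle*. Suppose $\mathcal DZ\ge a\gg\varepsilon$ whenever $Z$ lies in some range. Within that range, $Z$ rises at average speed at least $a/2$, up to an additive $O(\varepsilon)$. In particular, it never falls back by more than $O(\varepsilon)$. If instead $\mathcal DZ=\Omega(|Z|)$ on a bounded range where $|Z|\gg\varepsilon$, then dyadic subdivision shows that $Z$ crosses the range in time $O(\log n)$.

### 4.2 Step One: The Clock and the Switch

**Lemma 2.** *Let $z$ be the average clock value. After a stopping time $t_1=O(P\log^2n)$, we have $|z|\ge1/4$ and $\arg z(t)=\pi t/P+\phi_0+o(\delta)$, where $\phi_0$ is determined at time $t_1$.*

*Proof.* Use the clock's own time unit, omitting the factor $100\pi/P$. Let $p_a$ be the fraction with clock $a$, and let $b=p_0$. Then
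$$\mathcal Dz=(qb-2\omega+\mathrm i\omega)z.\tag{2}$$
Cancellation contributes $4q(p_1p_{-1}+p_{\mathrm i}p_{-\mathrm i})$ to $\mathcal Db$, and
$$4(p_1p_{-1}+p_{\mathrm i}p_{-\mathrm i})=(p_1+p_{-1})^2+(p_{\mathrm i}+p_{-\mathrm i})^2-|z|^2\ge\tfrac12-b-|z|^2 .$$
Therefore $\mathcal Db\ge q(\frac12-2b-|z|^2)-\omega$.

Let $W=|z|^2e^b$. Expand a jump of $W$ using $e^{\Delta b}\ge1+\Delta b$. Resampling alone contributes $\Omega(1/n)$ to the sum of rate $\times|\Delta z|^2$. So, while $W\le1/4$,
$$\mathcal DW\ge W\big(q(\tfrac12-|z|^2)-5\omega\big)+\Omega(1/n)-O(|z|/n)\ge W/7+\Omega(1/n).$$
Also $|\Delta W|=O(\sqrt W/n+n^{-2})$ and $\mathcal VW=O(W/n+n^{-3})$.

To escape from $W=0$ we use a regularized potential; compare [GGS26, Lemma 2.4]. Let $\Phi=1/(W+K/n)$ for a large constant $K$. While $W\le1/4$,
$$\mathcal D\Phi\le-\Phi^2\mathcal DW+2\Phi^3\mathcal VW\le-\Phi^2\big(W/7+\Omega(1/n)-O(W/K)\big)\le-c'\Phi$$
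for a constant $c'>0$. In this region $1\le\Phi\le n$. Hence $W$ stays below $1/4$ for time $t$ with probability at most $ne^{-c't}$, and w.h.p. it reaches $1/4$ by time $\log^2n$.

The barrier principle then keeps $W\ge1/5$, which implies $|z|\ge1/4$. By (2), a continuously tracked argument of $z$ has drift $\omega+O(1/n)$. Lemma 1 bounds its accumulated error by $O(\varepsilon n^{0.1})=o(\delta)$. ∎

Let $\chi(t)=\operatorname{sign}\cos(\pi t/P+\phi_0)$. Call a time $t\ge t_1+P$ *regular* if it is at distance at least $3\delta P$ from every sign change of $\chi$.

**Lemma 3.** *Let $m$ be the average switch value. At regular times, $\chi m\ge1-\delta$. Consequently, $\int|m-\chi|=O(\delta P)$ over every interval of length $2P$ after $t_1+P$.*

*Proof.* By Lemma 2, $\chi\operatorname{Re}z\ge\delta$ at distance at least $2\delta P$ from the sign changes. By symmetry, consider such a stretch with $\chi=1$.

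Let $b,p_+,p_-$ be the fractions with switch $0,1,-1$. Since $4p_+p_-=(1-b)^2-m^2$,
$$\mathcal Dm=qb\operatorname{Re}z-\delta^3m+O(1/n),\qquad\mathcal Db\ge q(1-m^2-4b).\tag{3}$$
Thus $m+\delta b/4$ has drift at least $\delta q(1-m^2)/4-\delta^3m-O(1/n)$.

This drift is at least $\delta^3/3$ whenever $m\le1-\delta/2$. For $m\le-1/2$, use the second term, and otherwise use $1-m^2\ge\delta/4$. So within time $O(\delta^{-3})\le\delta P$, the quantity $m+\delta b/4$ reaches $1-\delta/2$. It stays above $1-3\delta/4$ for the rest of the stretch, which gives $m\ge1-\delta$. ∎

### 4.3 Step Two: The Levels

We have $e^{j\ell/2}/(1+j\ell)\le A_j\le e^{j\ell/2}$. In both modes, this gives $A_2/d\ge R^{1/4}$ and $\gamma_1e^{-\ell/2}\ge\log^{32}n$. Hence
$$s\le2+4\log^+(\sqrt n/k)/\log R.\tag{4}$$

Let $\phi$ be the $2P$-periodic triangular wave with $\phi'=g\chi$ and range $[-\ell/2,\ell/2]$. The average of $e^{\pm j\phi}$ over a period is $A_j$.

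**Lemma 4.** *After time $O((\log^2n)/d)$, for all $1\le i\le s$,*
$$|X_i|=(1+o(1))\,x\gamma_ie^{\sigma_i\phi},\qquad|Y_i|=(1+o(1))\,y\gamma_ie^{\sigma_i\phi}.$$
*If $s\ge1$, then $\nu=|N|/n$ is at least $1-n^{-0.4}$.*

*Proof.* Assume $s\ge1$, so that $x+y=O(\sqrt n\log^2n)$. We treat $X$; the case of $Y$ is identical.

Put $\eta_i=e^{-\sigma_i\phi}|X_i|$ and $I_i=e^{-\sigma_i\phi}|X_{i-1}|$. The level rules give
$$\mathcal D\eta_i=\nu I_i-(d+gr+E)\,\eta_i,\qquad E=g\sigma_i(\chi-qm)+O(g/n).$$
Here $rn$ is the number of workers outside $N$ with switch $\sigma_i$, so $0\le r\le1-\nu$.

Let $h=2dP$ and $\zeta=\log^{-2}n$, so $h\le\zeta$. By Lemma 3, $\int|E|=O(\ell\delta)=O(h\zeta)$ over any period.

We have $I_1=xe^{\phi}$, and $I_i=e^{-2\sigma_i\phi}\eta_{i-1}$ for $i\ge2$. Over a period, therefore, $\int I_1=hx\gamma_1$. Likewise, an upper or lower bound $(1\pm\alpha)x\gamma_{i-1}$ on $\eta_{i-1}$ gives the corresponding bound $(1\pm\alpha)hx\gamma_i$ on $\int I_i$.

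*Upper bounds.* Suppose that $\int I_i\le(1+\alpha)hx\gamma_i$ over every period from some time on, where $\alpha\le1$. Let $Z=\eta_i/(x\gamma_i)$, and let $Z^*$ be its supremum on $[t,t+2P]$.

The jumps of $\eta_i$ are at most $e^{\ell/2}$, and $\mathcal V\eta_i\le e^{\ell/2}(I_i+(d+2g)\eta_i)$. Apply Lemma 1 to $\eta_i$ with $\lambda=e^{-\ell/2}\log^{-6}n$. Within the period, the error for $Z$ is at most
$$\frac{2h+(h+4\ell)Z^*}{\log^6n}+\frac{e^{\ell/2}\log^8n}{x\gamma_i}=O(h\zeta)(1+Z^*).$$
The last step uses $h\gamma_i\ge2Pe^{\ell/2}/(1+\ell)$.

It follows that $Z$ rises by at most $O(h)(1+Z^*)$ on any subinterval of the period. This has two consequences:
$$Z^*\le Z(t)+O(h)(1+Z(t)),\qquad \inf_{[t,t+2P]}Z\ge Z(t+2P)-O(h)(1+Z(t)).$$
Integrate the drift, using $\nu\le1$ and $r\ge0$, to obtain
$$(1+h)Z(t+2P)\le Z(t)+h(1+\alpha)+O(h\zeta)(1+Z(t)).$$
Since $Z\le n$ always, iteration gives $Z\le1+\alpha+O(\zeta)$ after $O((\log n)/h)$ periods, that is, after time $O((\log n)/d)$. Induction over the $s\le\log n$ levels proves the upper bounds, with error $O(s\zeta)=o(1)$.

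*Lower bounds.* By the upper bounds and the minimality of $s$, the number of agents outside $N$ is now
$$O(k\gamma_se^{\ell/2})=O\big(\sqrt n\,(\log^2n)\,e^{2\ell}/d\big)\le n^{0.6}.$$
So $1-\nu\le n^{-0.4}$, and $\int gr=O(h\zeta)$ over a period. If $\int I_i\ge(1-\alpha)hx\gamma_i$, the same estimates give
$$Z(t+2P)\ge(1-h)Z(t)+h(1-\alpha)-O(h\zeta)(1+Z(t)).$$
A second induction over the levels completes the proof. ∎

### 4.4 Step Three: The Vote and the Output

By Lemma 4 and the choice of $s$, from now on
$$\beta:=\frac{|X_s|-|Y_s|}{n}\ge\beta_0:=\frac{\log^2n}{2\sqrt n}\gg\varepsilon,\qquad |X_s|+|Y_s|=o(n).$$
Both statements also hold when $s=0$.

**Lemma 5.** *After a further time $O(P)$, at least $2n/3$ agents output $X$ at all times.*

*Proof.* Let $u$ be the average vote, $b$ the fraction with vote 0, and $p_-$ the fraction with switch $-1$. As in (3),
$$\mathcal Du=\big(qb-2qp_--10^{-3}-o(1)\big)u+\beta+O(1/n),\qquad\mathcal Db\ge q(1-u^2-4b).$$

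*The sign becomes correct.* The coefficient of $u$ has absolute value at most 3. So $\mathcal Du\ge\beta_0/3$ whenever $|u|\le\beta_0/6$. At regular times with $\chi=-1$, the coefficient is at most $-1/2$, so $\mathcal Du\ge|u|/2$ for negative $u$. During the first full stretch of such times, $u$ therefore reaches $\beta_0/6$. By the barrier principle, it never again falls below $\beta_0/7$.

*The vote becomes large.* At regular times with $\chi=1$, we have $2p_-\le\delta$. The function $\Psi=ue^{b/4}$ then satisfies
$$\mathcal D\Psi\ge\Psi\big(q(1-u^2)/4-0.003\big)\ge\Psi/50\qquad\text{while }\Psi\le0.95 .$$
So $\Psi\ge0.94$ throughout each such stretch, except for its first $O(\log n)$ time units. Since $b\le1-u$, this forces $u\ge0.9$. The stretch has length at least $0.994P$. Hence the average of $u$ over any subsequent period is at least $0.44$.

*The output follows.* The average output $v$ has drift $\rho q(u-v)-\rho v/100+O(\rho/n)$. By Lemma 1, it varies by at most $0.005$ within a period. If $v(t)\le0.41$, then
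$$v(t+2P)-v(t)\ge2P\rho\,\big(q(0.44-0.415)-0.00415\big)-o(1)\ge10^{-5}.$$
Thus $v\ge0.4$ after $O(1)$ periods. At least $0.7qn\ge2n/3$ agents then output $X$. ∎

### 4.5 Bounding the Swing

The swing concerns full states, so we must control all five components jointly.

**Lemma 6.** *After a further time $O(P)$, the count of each state stays in a fixed interval that depends only on the parameters and the input. The endpoints of this interval have ratio $O(e^\ell(1+\ell)^2\delta^{-3})$.*

*Proof.* Number the components $0,\dots,4$ in the order level, clock, output, switch, vote. Fix a worker state, and let $Z_j$ count the workers that agree with it in components $0,\dots,j$. By Lemma 4, $Z_0\in[a_0,4e^\ell a_0]$ for a fixed $a_0\ge\log^{31}n$.

For $j\ge1$, let $\mu_j$ be the resampling rate of component $j$. Let $R_j\ge\mu_j$ bound the rate at which a worker changes one of the components $0,\dots,j$. A worker's level changes at rate $O((1+\ell)/P)$. So the four ratios $R_j/\mu_j$ can be taken to be
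$$O(1+\ell),\quad O(1+\ell),\quad O(\delta^{-3}),\quad O(1).$$
Put $a_j=a_{j-1}\mu_j/(40R_j)$. All these numbers are $\Omega(\log^{11}n)$.

Suppose $Z_{j-1}\ge a_{j-1}$. While $Z_j\le2a_j$, workers enter the set counted by $Z_j$ at rate
$$F\ge\tfrac{\mu_j}{5}(a_{j-1}-2a_j)\ge7R_ja_j .$$
They leave at rate at most $2R_ja_j\le F/3$. Hence $\mathcal DZ_j\ge2F/3$ and $\mathcal VZ_j\le3F$.

By Lemma 1 with $\lambda=1/10$, $Z_j$ gains at least $\int F/3-10\log^2n$ on any interval spent below $2a_j$. It therefore reaches $2a_j$ in time $O(1/R_j)=O(P)$, and then stays above $a_j$. By induction, $a_4\le Z_4\le4e^\ell a_0$. ∎

*Proof of Theorem 1.* The state bound follows from (4), since either $R=n^{0.01}$ or $R\ge\sqrt{LT}$. The ratio in Lemma 6 is an absolute constant in passive mode. In pumped mode it is $O(R^{1/4}\log^{20}n)=o(L)$.

The total convergence time is $O((\log^2n)/d)$, which is $o(T)$ and at most $n^{0.02}$. Our conclusions hold from every initial configuration, and the intervals in Lemma 6 do not depend on that configuration. Restarting the analysis at each integer time and taking a union bound extends the conclusions to time $2n$. ∎

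## 5 Analysis of Arbitrary Protocols

Theorem 2 follows from a general statement: a protocol with small gain cannot notice the loss of a few agents. Notation in this section is independent of Section 4.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Consider any $S$-state protocol, any $T,L\ge1$, and an integer $\kappa\ge1$ with $\kappa G^3\le c_0\sqrt n$. Let $c'$ be obtained from a configuration $c$ by moving any $\kappa$ agents to a most populous state of $c$. Then, for every set $\mathcal A$ of configurations,*
$$\Pr_{c'}\big[N(T)\text{ is within }\ell_1\text{-distance }\sqrt n\text{ of }\mathcal A\big]\ \ge\ \Pr_c\big[N(T)\in\mathcal A,\text{ swing}\le L\text{ on }[0,T]\big]-\tfrac1{10}.$$

**Notation.** Run the protocol from $c$. Let $z_i=\max(1,c_i)$, and let $\tau$ be the first time at which some $N_i^+$ leaves $[z_i/L,Lz_i]$. Put
$$\Gamma=(1+4L^2T/S)^S,\qquad\eta=\frac1{2\Gamma},\qquad\theta=\frac{\eta n}{SL}.$$
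Note that $\Gamma\ge4L^2T$ and $G\ge S\Gamma$.

Call state $i$ *rare* if $z_i\le\theta$, and *common* otherwise. A most populous state is common. Before $\tau$, at most $\eta n$ agents are in rare states. Number the rare states $1,2,\dots$ so that $z_1\le z_2\le\cdots$.

### 5.1 Step One: Marks Spread Slowly

Initially, mark those of the $\kappa$ chosen agents that are in rare states. An interaction is *marked* if one of its participants is marked, even if it changes no state. After a marked interaction, each participant is marked exactly when its new state is rare. Unmarked interactions create no marks.

Let $m_i(t)$ be the number of marked agents in state $i$, and let $m=\sum_im_i$. Let $M(t)$ count the marked interactions up to time $t$.

**Lemma 7.** $\mathbb E\,M(\tau\wedge T)\le\kappa G$.

*Proof.* The *type* of an interaction is the list of its two old and two new states. Generate the execution in two stages. First generate the times and types of all interactions, which requires only the counts. Then choose the participants of each interaction uniformly among the pairs of distinct agents in the required states.

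Define
$$f_i(t)=\mathbb E[m_i(t)\mid\text{times and types}]\,/\,N_i^+(t).$$
This depends only on the first stage up to time $t$. It is zero for common states.

Given the first stage, a participant in state $i$ is marked with probability $f_i$. An interaction between states $i$ and $j$ is therefore marked with some probability $\pi\le f_i+f_j$. Removing the participants leaves the expected marked fraction of each state unchanged, unless the state becomes empty. Now insert the participants in their new states. For a rare state $l$ that receives one, the new $f_l$ is a weighted average of the old $f_l$ and $\pi$. The weight on $\pi$ is at most $2/N_l$, where $N_l\ge1$ is the new count.

Let $F_r=\max_{l\ge r}f_l$, with $l$ ranging over rare states. An interaction cannot increase $F_r$ if neither old state is rare, or if exactly one is rare and it has index at least $r$. In both cases $\pi\le F_r$. Any other interaction before $\tau$ increases $F_r$ by at most $2L\pi/z_r$.

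Before $\tau$, agents in a rare state $i$ take part in interactions at total rate at most $2Lz_i$. They do so with rare partners at rate at most $2\eta Lz_i$. Also $z_rF_r(0)\le\kappa$. So the functions $h_r(t)=\mathbb E[z_rF_r(t)\mathbf 1_{t<\tau}]$ satisfy
$$h_r(t)\le\kappa+4L^2\int_0^t\Big(\sum_{i<r}h_i+\eta\sum_ih_i\Big).\tag{5}$$

Let $H_r=\sup_{t\le T}e^{-St/T}h_r(t)$, let $H=\sum_rH_r$, and put $b=4L^2T/S$. Then (5) gives
$$H_r\le\kappa+b\eta H+b\sum_{i<r}H_i .$$
Solving this recursion over at most $S$ indices yields
$$H\le(\kappa+b\eta H)\,\Gamma/b=\kappa\Gamma/b+H/2 .$$
Thus $H\le2\kappa\Gamma/b$.

Finally, $\mathbb E[m(t)\mathbf 1_{t<\tau}]\le Le^{St/T}H$, and marked interactions occur at rate at most $2m$. Hence
$$\mathbb E\,M(\tau\wedge T)\le2LH\cdot\frac TS\,e^S\le\frac{\kappa G}{L}.\qquad∎$$

### 5.2 Step Two: Deleting the Marked Interactions

Let $B=\lceil100\kappa G\rceil$. Let $\sigma$ be the smaller of $\tau$ and the time at which $M$ reaches $B$. By Lemma 7 and Markov's inequality,
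$$\Pr[\sigma\le T<\tau]\le1/100.\tag{6}$$

Define a *shadow* process $V$. It starts at $c'$. Until $\sigma$, it undergoes the count changes of the unmarked interactions only. We will show that $V$ is close in law to a true execution from $c'$.

Let $U_i=N_i-m_i$ be the unmarked counts, and let $D=V-U$. Only marked interactions change $D$. Each such interaction removes at most one unmarked agent and creates at most two, both in common states. So, before $\sigma$,
$$m\le\kappa+M\le2B,\qquad\|D\|_1\le2\kappa+3M\le4B,\qquad\|V-N\|_1\le6B\le\sqrt n.\tag{7}$$

For a rare state $j$, $D_j$ starts at zero. It counts the meetings between a marked agent and an unmarked agent in state $j$. Thus $0\le D_j\le V_j$.

For a common state $j$, we have $U_j=N_j\ge\theta/L\ge n/G^2\ge8B$. Thus $V_j\ge n/(2G^2)$ and $|D_j|\le V_j$.

**Lemma 8.** *For $t\le T$, with the convention $0/0=0$,*
$$\mathbb E\Big[\mathbf 1_{t<\sigma}\sum_j\frac{D_j^2}{V_j}\Big]\le\frac{72B^2G^2}{n}.$$

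*Proof.* By (7), the common states contribute at most $32B^2G^2/n$.

For a rare state $j$, $D_j$ increases before $\sigma$ at rate $2mU_j/n\le4BLz_j/n$. It is therefore dominated by a Poisson variable with mean $\nu_j=4BLTz_j/n$. There are two cases.

- If $z_j\le4BL$, use $D_j^2/V_j\le D_j$. The contribution is at most $\nu_j\le16B^2L^2T/n$.
- If $z_j>4BL$, then $V_j\ge N_j-2B\ge z_j/(2L)$. The contribution is at most $2L(\nu_j+\nu_j^2)/z_j\le40B^2L^3T^2/n$.

Sum over the rare states, using $SL^3T^2\le G^2$. ∎

*Proof of Theorem 3.* Consider a type $\rho$ with old states $i,j$ and transition probability $p_\rho$. Before $\sigma$, the shadow makes this transition at rate $a_\rho$, whereas a true execution at $V$ would make it at rate $b_\rho$, where
$$a_\rho=p_\rho\,U_i(U_j-\mathbf 1_{i=j})/n,\qquad b_\rho=p_\rho\,V_i(V_j-\mathbf 1_{i=j})/n.$$
By the bounds preceding Lemma 8, $b_\rho=0$ implies $a_\rho=0$. In particular, $V$ remains a valid configuration.

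Put $e_i=|D_i|/V_i\le1$. Whenever $b_\rho>0$, we have $|a_\rho/b_\rho-1|\le3(e_i+e_j)$. For $i=j$, this uses $V_i-1\ge V_i/2$. Consequently,
$$\sum_\rho\frac{(a_\rho-b_\rho)^2}{b_\rho}\le\frac{18}{n}\sum_{i,j}V_iV_j(e_i^2+e_j^2)=36\sum_j\frac{D_j^2}{V_j}.\tag{8}$$

Let $\mathbf P$ be the law of the joint process $(U,(m_i),M,V)$ on $[0,T]$. After $\sigma$, we let $V$ follow the protocol and freeze the other coordinates.

Define $\mathbf Q$ in the same way, except that before $\sigma$ unmarked interactions of type $\rho$ occur at rate $b_\rho$. If one occurs when no suitable unmarked pair exists, apply it to $V$ alone and declare that $\sigma$ has occurred. Under $\mathbf Q$, the process $V$ is exactly an execution from $c'$.

Both laws describe finite-state jump processes. Their likelihood ratio is the product of $a_\rho/b_\rho$ over the unmarked interactions up to $\sigma\wedge T$, multiplied by $\exp\int_0^{\sigma\wedge T}\sum_\rho(b_\rho-a_\rho)$. This gives the standard formula
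$$\mathrm{KL}(\mathbf P\|\mathbf Q)=\mathbb E_{\mathbf P}\int_0^{\sigma\wedge T}\sum_\rho\Big(a_\rho\log\frac{a_\rho}{b_\rho}-a_\rho+b_\rho\Big)\,dt .$$
Each summand is at most $(a_\rho-b_\rho)^2/b_\rho$. By (8) and Lemma 8,
$$\mathrm{KL}(\mathbf P\|\mathbf Q)=O(TB^2G^2/n)=O(\kappa^2G^5/n)=O(c_0^2).$$
For small $c_0$, Pinsker's inequality bounds the total variation distance between $\mathbf P$ and $\mathbf Q$ by $1/20$.

If $\sigma>T$ and $N(T)\in\mathcal A$, then (7) places $V(T)$ within distance $\sqrt n$ of $\mathcal A$. Swing at most $L$ on $[0,T]$ implies $\tau>T$. Together with (6), this proves the theorem. ∎

### 5.3 From Insensitivity to Comparison

*Proof of Theorem 2.* Suppose that $8kG^3\le c_0\sqrt n$. Run the protocol with input $(9k,3k)$, and apply the Markov property at time $T$. We obtain a configuration $c$ from which, with probability at least $9/10$, the swing on $[0,T]$ is at most $L$ and at least $2n/3$ agents output $X$ at time $T$.

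A most populous state of $c$ has count at least $n/S>9k$, so it is a worker state. Move $8k$ agents from $X_0$ to that state. The resulting configuration $c'$ has the admissible input $(k,3k)$, whose correct answer is $Y$.

By Theorem 3, an execution from $c'$ has, with probability at least $4/5$, at least $2n/3-\sqrt n>n/3$ agents that output $X$ at time $T$. This contradicts correctness. ∎

## 6 Extensions

### 6.1 Extension 1: Logarithmic Time

At constant swing, the number of levels in the trade-off of [ATU21] is optimal even for the shortest times. We prove the upper bound for a one-way variant of their protocol, and make no claim about the swing of `PopComp` itself.

**Theorem 4.** *Fix $\epsilon>0$ and $L\ge2$. There is a constant $C$ such that, for large $n$, $\log^{10}n\le k\le n^{1/2-\epsilon}$ and $C\log n\le T\le n^{0.1}$,*
$$S^*(n,k,T,L)=\Theta\big(\log n/\log(T/\log n)\big).$$

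*Proof.* The lower bound is (1). For the upper bound, let $p=16(\log n)/T$, so that $n^{-0.1}\le p\le2^{-20}$, and let $s=\lceil\log n/\log(1/p)\rceil$.

Workers have states $X_i,Y_i$ for $1\le i\le s$, or the state $N$, which has level $\infty$. At rate 1, an initiator of level $i<s$ *recruits* a responder of level greater than $i+1$. The responder takes level $i+1$ and the initiator's letter. Each worker resets to $N$ at rate $p$. Agents output their letter, and $N$ outputs $X$. Halving the rates gives a protocol.

*Equilibrium.* Let $r_i$ be the fraction of all agents with level at most $i$, with $r_{-1}=0$. Let $x_i=|X_i|/n$ and $y_i=|Y_i|/n$. Then
$$\begin{aligned}\mathcal Dr_{i+1}&=(r_i+pr_0)-(p+r_i)\,r_{i+1},\\ \mathcal D(1-r_{i+1})&=p(1-r_0)-(p+r_i)(1-r_{i+1}),\\ \mathcal Dx_{i+1}&=x_i(1-r_{i+1})-(p+r_{i-1})\,x_{i+1},\end{aligned}\tag{9}$$
and likewise for $y_{i+1}$. Use bars for the values at which all drifts vanish. Then $\bar x_i/\bar y_i=x/y$, and $w_i:=\bar x_i+\bar y_i=\bar r_i-\bar r_{i-1}$.

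We have $1-\bar r_i\ge p/4$. Also $1/\bar r_{i+1}\le1+p/\bar r_i$ and $p^s\le1/n$, so $\bar r_s\ge0.99$. The ratios
$$\frac{w_{i+1}}{w_i}=\frac{p(1-r_0)}{(p+\bar r_i)(p+\bar r_{i-1})}$$
decrease in $i$, so $w_i\ge\min(w_0,w_s)$. Multiply these ratios, using $\bar r_{i-1}\le\bar r_i$ and $1/(p+\bar r_i)\ge\bar r_{i+1}/((1+p)\bar r_i)$. This gives
$$w_s\ge(p/2)^s\,\bar r_s^2/r_0\ge n^{-0.7}.$$
So every equilibrium count is $\Omega(\log^{10}n)$.

*Concentration.* Each equation in (9) has the form $\mathcal DZ=A-BZ$, with $B\ge p$, jumps of size $1/n$, and $\mathcal VZ\le(A+BZ)/n$. Put $\xi=\log^{-3}n$. By Lemma 1 with $\lambda=n\xi$, every increment of $Z$ is within $(\log^5n)/n$ of the range
$$\int\big((1\pm\xi)A-(1\mp\xi)BZ\big).$$
Hence, if $A/B$ stays within a factor $e^{\alpha}$ of $\bar Z$, where $\alpha\le1$, then after time $O((\log n)/p)$ the process $Z$ stays within a factor $e^{\alpha+O(\xi)}$ of $\bar Z$.

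The map $r\mapsto(r+pr_0)/(p+r)$ is 1-Lipschitz in logarithmic coordinates. By induction, the relative errors are $O(i\xi)$ for $r_i$ and $1-r_i$, and $O(i^2\xi)=o(1)$ for $x_i$ and $y_i$. So w.h.p., from time $O(s(\log n)/p)$ until time $n$, the swing is $1+o(1)$ and more than $0.74n$ agents are correct.

*Bootstrapping.* We remove the factor $s$ by the coupling method of [ADKSU17, ATU21]. Run an arbitrary start and an all-neutral start with the same random choices. In the first run, call every worker *old* initially. A recruited agent inherits its recruiter's status, and a reset agent is not old.

By induction over the interactions, each agent's level in the first run is at most its level in the second. By the same induction, agents that are not old have the same state in both runs.

The potential $\Phi=\sum_{\text{old}}(p/2)^{\text{level}}$ has drift at most $-p\Phi/2$. It starts at most $n$, and it is at least $n^{-2}$ while an old non-neutral agent exists. Thus the two runs agree from time $8(\log n)/p$ on, with probability at least $1-1/n$.

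From that time, any execution is therefore within total variation distance $2/n$ of one started from an already converged configuration. After the rates are halved, that time is $T$. ∎

### 6.2 Extension 2: Detection

**Corollary 2.** *Let $T,L\ge1$. Suppose an $S$-state protocol with a catalytic source state has the following properties, each with probability at least $9/10$ from every relevant initial configuration.*

- *With exactly one source, the swing on $[T,2T]$ is at most $L$, and at least $2n/3$ agents output "present" at time $2T$.*
- *With no source, at least $2n/3$ agents output "absent" at time $T$.*

*Then $S=\Omega\big(\log n/\log(2+L^2T/\log n)\big)$.*

*Proof.* Repeat Section 5.3 with $\kappa=1$, removing the source. This gives $G=\Omega(n^{1/6})$. Then argue as for (1). ∎

## 7 Conclusion and Future Work

Within the range of Corollary 1, comparison costs what it takes to amplify $k$ agents to $\sqrt n$, at a factor $(LT)^{\Theta(1)}$ per state.

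We did not optimize the exponent 40, and the trade-off at large swing and nearly logarithmic time is not determined here. Our protocols also use biased coins, and the pumped one needs the order of magnitude of $k$. It would be interesting to remove these assumptions, and to determine the trade-off when the fraction of incorrect agents must tend to zero.

## Appendix A: Proof of Lemma 1

Let $\mathcal M(t)=Z(t)-Z(0)-\int_0^t\mathcal DZ$, and let
$$Y^\pm(t)=\pm\lambda\mathcal M(t)-\lambda^2\int_0^t\mathcal VZ .$$
Since $e^a-1-a\le a^2$ for $|a|\le1$, both $e^{Y^+}$ and $e^{Y^-}$ are supermartingales. From any stopping time, the probability that $Y^\pm$ ever rises by $\frac12\log^2n$ is therefore at most $e^{-\frac12\log^2n}$.

Take a union bound over the multiples of $n^{-2}$ in $[0,n]$ and the first $n^3$ times at which a rule is applied. The total rate is $O(n)$, so w.h.p. these include all such times in $[0,n]$.

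Between rule applications, $Y^\pm$ moves at speed $O(n)$. Its value at any time $t$ thus differs by $o(1)$ from its value at the latest of the chosen times. Hence $Y^\pm(t')-Y^\pm(t)\le\log^2n$ for all $t\le t'\le n$. Dividing by $\lambda$ gives the lemma. ∎
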